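# Flux identification for 1-d scalar conservation laws: uniqueness and sharp stability for convex fluxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the flux of a 1-d scalar conservation law from a nonzero initial datum in $L^1\cap L^\infty$ and the entropy solution at one later time $T$. The fluxes are convex with Lipschitz derivative, and nothing is assumed about the shocks. We prove that the flux is determined, up to an additive constant, on the interval spanned by the observed profile, and we give an explicit formula for it.

We then prove that the inverse problem is locally Lipschitz stable, with the best constant. On compact subintervals of the interior of that interval, the $L^1$ distance between the derivatives of two fluxes is at most $1/T$ times the $L^1$ distance between their profiles, provided the latter is below a threshold. For profiles of one sign the threshold is explicit. For the others it also depends on a $W^{2,\infty}$ bound for the fluxes. We also obtain a non-iterative reconstruction of profiles' fluxes from noisy data when the profile has one sign, and a convergence rate for discrete least squares minimizers when the datum is in $BV$ with compact support.

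Convexity cannot be dropped. For a suitable rectangular pulse on a constant background, any $C^2$ flux with a strict inflection point produces the same large-time profile as a convex flux that differs from it on the observed interval.

**Keywords:** Flux identification; scalar conservation laws; inverse problems; Hopf–Lax formula; Lipschitz stability.

## 1 Introduction

In chromatography, traffic flow and sedimentation, the flux of the governing conservation law has to be inferred from experiments. The measured profiles usually contain shocks, and shocks destroy information. It is therefore not evident that an experiment determines the flux, or that a good fit of the data implies an accurate flux.

We consider

$$
\begin{cases}\partial_tu+\partial_x(f(u))=0&\text{in }\mathbb R\times(0,T),\\ u(x,0)=u^0(x),&x\in\mathbb R,\end{cases}\tag{1.1}
$$

with $u^0\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$, and write $S^f_Tu^0$ for the entropy solution at time $T$. Given an observation $u^d$, the usual approach is to minimize

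$$
J(f)=\frac12\int_{\mathbb R}|S^f_Tu^0-u^d|^2\,dx.\tag{1.2}
$$

This approach was developed by James and Sepúlveda [10], James and Postel [9], and Castro and Zuazua [2]. In [2] it is shown that minimizers exist and that accumulation points of discrete minimizers are minimizers. The functional is differentiated at solutions with a single shock, and the resulting formula involves the variation of the flux only on the range of the final profile. This suggests that the observation should determine the flux on that range. However, $J$ is neither convex nor differentiable, and these works do not decide whether its minimizers recover the true flux.

Identifiability is known for specially designed experiments. Kang and Tanuma [11] recover a strictly convex flux from the large-time trajectory of a shock produced by a chosen datum. Holden, Priuli and Risebro [8] use a family of Riemann problems, and single out stability as a fundamental open question. Bürger and Diehl [1] use the trajectory of the interface in a settling test. In chromatography, the method of elution by characteristic point reads the flux from the rarefaction generated by an ideal injection [6]. A recent account is [19, Section 3.3.3].

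Here we treat an arbitrary nonzero datum $u^0\in L^1\cap L^\infty$ and a single time $T$, for convex fluxes with Lipschitz derivative. Let $I$ be the smallest closed interval containing the essential range of $S_T^fu^0$. We first prove that $u^0$ and $S_T^fu^0$ determine $f'$ on $I$ through an explicit formula (Theorem 3.1). Our main result (Theorem 4.1) is the inequality

$$
T\int_B^A|f'(a)-g'(a)|\,da\le\|S^f_Tu^0-S^g_Tu^0\|_{L^1(\mathbb R)}.\tag{1.3}
$$

It holds for compact intervals $[B,A]\subset\operatorname{int}I\cup\{0\}$ whenever its right hand side is below a positive threshold. If $S_T^fu^0$ has one sign, the threshold is explicit and independent of $g$. Otherwise we also assume a $W^{2,\infty}$ bound on $g$, as in the admissible class of [2].

The constant in (1.3) is optimal. It does not depend on the datum, on the number or strength of the shocks, or on any modulus of convexity. The inequality goes in the direction opposite to Lucier's estimate [18], which bounds the distance between the solutions by $T\|f'-g'\|_\infty\,TV(u^0)$.

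The formula for $f$ uses the deconvolution of convex analysis [7]. This operation underlies the identification of initial data in [3, 5], and gives bounds for unknown min-plus kernels in network calculus [16]. What has to be shown here is that the bound is exact on an interval which can be located from the data. For (1.3), the difficulty is that the two solutions may have unrelated shock patterns, so their characteristics cannot be matched. We follow instead the largest characteristic speed that either solution has reached to the left of a point (Lemma 4.1).

The paper is organized as follows. Section 2 collects properties of the Hopf–Lax formula. Section 3 contains the uniqueness theorem and Section 4 the proof of (1.3). Section 5 deals with noisy data and with the discrete minimization problem. In Section 6 we show that uniqueness fails in the presence of an inflection point. Section 7 gives conclusions, and the Appendix proves the part of Theorem 3.1 that identifies $f'(0)$.

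## 2 The Hopf–Lax formula

We work with the class

$$
\mathcal F=\{f\in C^1(\mathbb R):\ f\text{ convex},\ f'\text{ Lipschitz},\ f(0)=0\}.
$$

Only the values of $f$ on $[-R,R]$, where $R=\|u^0\|_\infty$, affect the solution. For $f,g\in\mathcal F$ we set

$$
u=S_T^fu^0,\qquad w=S_T^gu^0,\qquad m_-=\operatorname{ess\,inf}u,\qquad m_+=\operatorname{ess\,sup}u,\qquad I=[m_-,m_+].
$$

Note that $0\in I$. We denote by $V,U,W$ the primitives of $u^0,u,w$ that vanish at $-\infty$.

Since $S_T^f=S_1^{Tf}$, **in the proofs of Sections 2–5 and of the Appendix we take $T=1$** and write $S^f$. The change $x\mapsto-x$ replaces $f$ by $-f$, so all results have concave counterparts. The *reflection* $u(x,t)\mapsto-u(-x,t)$ replaces $f(a)$ by $f(-a)$ and preserves $\mathcal F$.

The entropy semigroup is a contraction in $L^1$ and is continuous in time in that norm. It conserves mass, satisfies the maximum principle and has finite speed of propagation [4, 13]. For convex fluxes it is given by the Hopf–Lax formula [4, 12, 15]:

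$$
U=V\,\square\,L,\qquad W=V\,\square\,M,\qquad (V\,\square\,L)(x):=\inf_y\{V(y)+L(x-y)\}.\tag{2.1}
$$

Here $L=f^*$ and $M=g^*$ are the convex conjugates, which may take the value $+\infty$. For some $\kappa>0$,

$$
L(f'(0))=0,\qquad L(z)\ge\kappa(z-f'(0))^2,\qquad a\in\partial L(z)\iff z=f'(a).\tag{2.2}
$$

In particular the infimum in (2.1) is attained.

Since $V$ is $R$-Lipschitz, $L$ may be replaced in (2.1) by the conjugate of $f|_{[-R,R]}$. Hence, for general $T$,

$$
\|U-W\|_\infty\le T\|f-g\|_{L^\infty(-R,R)}.\tag{2.3}
$$

We call $y$ a *foot* of $x$ if it attains the infimum in (2.1).

**Lemma 2.1** *Let $L$ be any proper, lower semicontinuous convex function which is bounded below, and let $U=V\,\square\,L$.*

*(a) If $x<x'$ have feet $y$ and $y'$ with $y'<y$, then $y'$ is also a foot of $x$.*

*(b) Let $y$ be a foot of $x$. If $U'(x)=a$, or if $\xi\mapsto U(\xi)-a\xi$ has a local minimum at $x$, then $a\in\partial L(x-y)$.*

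**Proof.** The numbers $x-y'$ and $x'-y$ lie between $x-y$ and $x'-y'$ and have the same sum as these. Therefore
$$L(x-y')+L(x'-y)\le L(x-y)+L(x'-y').$$
Adding $V(y)+V(y')$ to both sides proves (a).

For (b), we have $L(x-y+t)-L(x-y)\ge U(x+t)-U(x)\ge at+o(t)$ as $t\to0$. The conclusion follows from the convexity of $L$. ∎

The next lemma rests on the commutation of Hopf–Lax semigroups, for which see [17].

**Lemma 2.2** *For $f,g,n\in\mathcal F$ we have $S^{f+n}=S^nS^f$, and consequently*

$$
\|S^{f+n}u^0-S^{g+n}u^0\|_1\le\|u-w\|_1.\tag{2.4}
$$

*If $C=[0,b]$ or $C=[0,\infty)$, and $N_C(z)=\sup_{a\in C}az$, then*

$$
TV(U\,\square\,N_C-W\,\square\,N_C)\le\|u-w\|_1.\tag{2.5}
$$

**Proof.** The identity follows from $(f+n)^*=f^*\,\square\,n^*$ and the associativity of $\square$. Then (2.4) is the $L^1$ contraction for the flux $n$.

Take $n_k=k\operatorname{dist}(\cdot,C)^2\in\mathcal F$. The conjugates $n_k^*(z)=N_C(z)+z^2/(4k)$ decrease to $N_C$. Thus $U\,\square\,n_k^*\to U\,\square\,N_C$ pointwise, and likewise for $W$. Now (2.5) follows from (2.4) and the lower semicontinuity of the total variation. ∎

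## 3 Uniqueness of minimizers

The following function depends only on the data $u^0$ and $u$:

$$
K(z)=\sup_{y\in\mathbb R}\{U(y+z)-V(y)\}.\tag{3.1}
$$

Letting $y\to-\infty$ shows that $K\ge0$, and (2.1) gives $K\le(Tf)^*$. In general $K$ is not convex.

**Theorem 3.1** *Let $u^0\in L^1\cap L^\infty$ be nonzero and let $f\in\mathcal F$. Then $m_-<m_+$, and the following hold.*

*(i) The number $z_0=Tf'(0)$ is the largest zero of $K$ if $\int u^0\ge0$, and the smallest zero of $K$ if $\int u^0\le0$.*

*(ii) For $0<a<m_+$, let $z_a$ be the smallest point of $[z_0,\infty)$ at which $K(z)-az$ has a local minimum. For $m_-<a<0$, let $z_a$ be the largest such point of $(-\infty,z_0]$. These points exist, and*

$$
Tf'(a)=z_a,\qquad Tf(a)=az_a-K(z_a).\tag{3.2}
$$

*(iii) A flux $g\in\mathcal F$ satisfies $S_T^gu^0=S_T^fu^0$ if and only if $g=f$ on $I$ and $(Tg)^*\ge K$.*

**Remark 3.1** Part (iii) describes all minimizers of $J$ in $\mathcal F$ when $u^d=S_T^fu^0$. The flux that equals $f$ on $I$ and is continued by its tangents is one of them, because it is not larger than $f$. Thus the interval $I$ cannot be enlarged.

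**Remark 3.2** Integrability of the datum matters. A decreasing step reveals only one chord of $f$, which is the source of the nonuniqueness example in [2, Theorem 2.1]. For a datum of period $P$, the fluxes $f(a)$ and $f(a)+Pa/T$ give the same profile.

Part (i) is proved in the Appendix. For the rest we use the following lemma, in which $T=1$ and $G_a(z)=K(z)-az$.

**Lemma 3.1** *Let $a>0$ and $x_1<x_2$ satisfy $\int_{x_1}^{x_2}(u-a)>0$. Let $x_a$ minimize $U(x)-ax$ on $(-\infty,x_2]$. Then $x_a<x_2$, $K(f'(a))=L(f'(a))$, $G_a(f'(a))=-f(a)$, and*

$$
G_a(f'(a)+t)\ge-f(a)+\int_{x_a}^{x_a+t}(u-a)\qquad\text{for all }t\in\mathbb R.\tag{3.3}
$$

*The last integral is nonnegative for $t\le x_2-x_a$.*

**Proof.** A minimizer exists because $U$ is bounded. It is not $x_2$, since $x_1$ gives a smaller value. Let $y$ be a foot of $x_a$. By Lemma 2.1(b) and (2.2), $x_a-y=f'(a)$. Hence

$$
K(f'(a)+t)\ge U(x_a+t)-V(y)=L(f'(a))+U(x_a+t)-U(x_a).
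$$

Taking $t=0$ and using $K\le L$ gives $K(f'(a))=L(f'(a))=af'(a)-f(a)$. The displayed inequality is then (3.3). The last assertion is the minimality of $x_a$. ∎

**Proof (of Theorem 3.1).** Suppose $u=0$, so that $U=0$. Then $V\ge0$, because $U(x)\le V(x-z_0)$. By (2.2), $U(x)=0$ then forces $V(x-z_0)=0$ for every $x$. This contradicts $u^0\ne0$, so $m_-<m_+$.

Let $0<a<m_+$. Lemma 3.1 applies and shows that $f'(a)$ is a local minimizer of $G_a$, with value $-f(a)$. The lemma also applies to every $a'\in(0,a)$. Together with $K(z_0)=L(z_0)=0$ and the continuity of $f'$, this gives

$$
K=L\quad\text{on }[z_0,f'(a)].\tag{3.4}
$$

By (2.2), the convex function $L(z)-az$ has the unique minimizer $f'(a)$. It is therefore strictly decreasing on $[z_0,f'(a)]$, and $G_a$ has no local minimum in $[z_0,f'(a))$. This proves (ii) for $a>0$. The case $a<0$ follows by reflection.

If $S^gu^0=u$, then (i) and (ii) apply to $g$ with the same $K$ and $I$. Hence $g=f$ on $I$, and $M\ge K$.

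Conversely, assume these two properties. From $M\ge K$ we get $V(y)+M(x-y)\ge U(x)$ for all $x,y$, so $W\ge U$. Let $U$ be differentiable at $x$, with $U'(x)=a\in I$, and let $y$ be a foot of $x$ for $f$. Then $x-y=f'(a)=g'(a)$, so $M(x-y)=L(x-y)$ and $W(x)\le U(x)$. By continuity, $W=U$. ∎

## 4 Stability in the presence of shocks

For $0<A<m_+$, let $\rho(A)$ be the supremum of the products $\eta\ell$ over all $\eta,\ell>0$ for which there is a point $x_1$ with

$$
\int_{x_1}^{x_1+s}u\,dx\ge(A+\eta)s\qquad\text{for }0\le s\le\ell.\tag{4.1}
$$

Thus $\rho(A)$ is at least the area of any rectangle that fits above the level $A$ and below the graph of $u$. It is always positive, as one sees by taking for $x_1$ a Lebesgue point with $u(x_1)>A$.

**Theorem 4.1** *Let $u^0\in L^1\cap L^\infty$ and $f\in\mathcal F$.*

*(i) Assume $S_T^fu^0\ge0$ and let $0<A<m_+$. Then every $g\in\mathcal F$ satisfies*

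$$
\min\Big\{T\int_0^A|f'-g'|\,da,\ \frac{\rho(A)}3\Big\}\le\|S_T^fu^0-S_T^gu^0\|_1.\tag{4.2}
$$

*The reflected statement holds if $S_T^fu^0\le0$.*

*(ii) Assume $m_-<B<0<A<m_+$ and let $\Lambda>0$. There is $\delta_0>0$, depending on $u^0,f,T,A,B,\Lambda$, such that*

$$
T\int_B^A|f'-g'|\,da\le\|S_T^fu^0-S_T^gu^0\|_1\tag{4.3}
$$

*for every $g\in\mathcal F$ with $\|g\|_{W^{2,\infty}(-R,R)}\le\Lambda$ and $\|S_T^fu^0-S_T^gu^0\|_1<\delta_0$.*

**Remark 4.1** The constant is optimal. Take $f(a)=a^2/2$, let $g-f$ be small in $C^2$ and supported in $(0,A)$ with $A<1$, and let $u^0$ be the indicator function of a long interval. Both solutions consist of a rarefaction, a plateau and the same shock. The area between the two rarefactions is exactly $T\int_0^A|f'-g'|$.

A threshold is also necessary. For linear fluxes the integral in (4.2) can be arbitrarily large, while the right hand side is at most $2\|u^0\|_1$.

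**Remark 4.2** Let $u^0\ge0$ and $\|u^d-S_T^fu^0\|_1\le\sigma$. Let $g\in\mathcal F$ be the output of any algorithm. Exchanging the roles of $f$ and $g$ in (4.2) gives

$$
T\|f'-g'\|_{L^1(0,A)}\le\|S_T^gu^0-u^d\|_1+\sigma,
$$

provided the right hand side is less than $\rho(A)/3$, with $\rho$ computed from $S_T^gu^0$. Both the bound and its hypothesis can be evaluated without knowing $f$.

The rest of this section contains the proof. We first establish a one-dimensional inequality, and then apply it to the two cases of the theorem.

### 4.1 The basic inequality

Let $L,M$ be finite convex functions and let $U=V\,\square\,L$, $W=V\,\square\,M$. Put

$$
\varphi=L-M,\qquad D=U-W.
$$

Suppose that $x-p(x)$ and $x-q(x)$ are nondecreasing choices of feet for $U$ and $W$. Using each foot as a competitor in the other minimization problem, and applying Lemma 2.1(b), we obtain

$$
\varphi(p(x))\le D(x)\le\varphi(q(x))\quad\text{for all }x,\tag{4.4}
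$$

$$
D'(x)\in\partial L(p(x))-\partial M(q(x))\quad\text{for a.e. }x.\tag{4.5}
$$

Only these properties are used in the next lemma.

**Lemma 4.1** *Let $L,M:\mathbb R\to\mathbb R$ be convex, $\varphi=L-M$, and let $D$ be Lipschitz on $[x_0,x_1]$. Let $p,q:[x_0,x_1]\to\mathbb R$ be such that $p(x)-x$ and $q(x)-x$ are nonincreasing and (4.4)–(4.5) hold. If*

$$
\max\{p(x_0),q(x_0)\}\le\alpha<\beta\le\min\{\sup p,\ \sup q\},
$$

*then*

$$
\int_\alpha^\beta|L'-M'|\,dz\le\int_{x_0}^{x_1}|D'|\,dx.\tag{4.6}
$$

**Proof.** By monotone convergence we may assume $\beta<\min\{\sup p,\sup q\}$. Define

$$
r(x)=\max\Big\{\alpha,\ \sup_{[x_0,x]}p,\ \sup_{[x_0,x]}q\Big\},\qquad e=D-\varphi\circ r.
$$

Both $p$ and $q$ satisfy

$$
p(x')\le p(x)+x'-x\qquad\text{for }x<x'.\tag{4.7}
$$

Hence $r$ is nondecreasing and $1$-Lipschitz, with $r(x_0)=\alpha$, and $e$ is Lipschitz. We claim that

$$
|\varphi'(r)|\,r'\le|D'|+|e|'\qquad\text{a.e.,}\tag{4.8}
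$$

where the left hand side is taken to be zero when $r'=0$.

At almost every point with $r'=0$ we have $e'=D'$. Thus $|e|'\ge-|D'|$, and (4.8) holds there.

Consider now the points with $r'>0$. For almost all of them $L$ and $M$ are differentiable at $r(x)$, since the exceptional values are countable and $r'=0$ a.e. on each level set of $r$. Moreover $\max\{p(x),q(x)\}=r(x)$. Otherwise (4.7) would make $r$ constant to the right of $x$.

The hypotheses and the claim are invariant under $(p,q,L,M,D)\mapsto(q,p,M,L,-D)$. So we may suppose $p(x)=r(x)\ge q(x)$. By (4.4), $e(x)\ge0$. Since $e'=|e|'=0$ a.e. on $\{e=0\}$, at almost all such points we have

$$
|e|'=e'=D'-\varphi'(r)r'.
$$

By (4.5) and the monotonicity of $\partial M$,

$$
D'\ge L'(r)-M'(r)=\varphi'(r).
$$

If $\varphi'(r)\le0$, then $|D'|+|e|'\ge-\varphi'(r)r'$, which is (4.8). If $\varphi'(r)>0$, then $D'\ge\varphi'(r)r'$ because $r'\le1$. Hence $|e|'\ge0$, and (4.8) holds again. The claim is proved.

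Let $\xi=\inf\{x:p(x)>\beta\}$ and $\xi'=\inf\{x:q(x)>\beta\}$. Applying (4.7) on both sides of these points shows that $p(\xi)=q(\xi')=\beta$. By the same symmetry we may assume $\xi\le\xi'$, so that $r(\xi)=\beta$. Integrating (4.8) over $[x_0,\xi]$ gives

$$
\int_\alpha^\beta|\varphi'|\,dz\le\int_{x_0}^{\xi}|D'|\,dx+|e(\xi)|.
$$

Finally, (4.4) gives $D(\xi')\le\varphi(\beta)\le D(\xi)$. Therefore

$$
|e(\xi)|=D(\xi)-\varphi(\beta)\le D(\xi)-D(\xi')\le\int_\xi^{\xi'}|D'|\,dx.\qquad∎
$$

The left hand side of (4.6) is an area between the graphs of $f'$ and $g'$. More precisely, suppose that $L,M$ are finite and are the conjugates of the restrictions of $f,g$ to a closed interval $C$. Let $\Gamma(a)$ be the interval with endpoints $f'(a)$ and $g'(a)$. If $a\in C$ and $z$ is interior to $\Gamma(a)$, then $a$ lies between $L'(z)$ and $M'(z)$ whenever these derivatives exist. By Fubini's theorem,

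$$
\int_C|\Gamma(a)\cap(\alpha,\beta)|\,da\le\int_\alpha^\beta|L'-M'|\,dz.\tag{4.9}
$$

### 4.2 Profiles of one sign

**Proof (of Theorem 4.1(i)).** Let $\delta=\|u-w\|_1$ and assume $\delta<\rho(A)/3$. We must show that $\int_0^A|f'-g'|\le\delta$. Choose $x_1,\eta,\ell$ satisfying (4.1), and $\sigma$, such that $\delta<\sigma<\eta\ell/3$. Put

$$
x_2=x_1+\ell,\qquad b_1=A+\eta/2,\qquad \ell_1=\ell-\sigma/\eta.
$$

Then

$$
(b_1-A)\ell_1=(\eta\ell-\sigma)/2>\sigma.\tag{4.10}
$$

**Step 1. Reduction to nonnegative, compactly supported data.** Let $N=N_{[0,\infty)}$ and replace $V$ by
$$(V\,\square\,N)(y)=\inf_{y'\ge y}V(y').$$
This function is nondecreasing, bounded and Lipschitz. Its limit at $-\infty$ is $\inf V=\inf U=0$. The replacement changes $U$ into $U\,\square\,N$, which equals $U$ because $U$ is nondecreasing. It changes $W$ into $W\,\square\,N$. By (2.5), $\delta$ does not increase. We may thus assume $u^0\ge0$.

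Since $u$ and $w$ have the same mass, the integral of $u-w$ over any interval is at most $\delta/2$ in absolute value. Now truncate $u^0$ to a large bounded interval. By the $L^1$ contraction, the new solutions satisfy $\|u-w\|_1\le\sigma$ and

$$
\min\{U(x)-U(x_1),\ W(x)-W(x_1)\}\ge(A+\eta)(x-x_1)-\sigma/2\qquad\text{on }[x_1,x_2].\tag{4.11}
$$

It suffices to prove $\int_0^A|f'-g'|\le\|u-w\|_1$ for these truncated data, and then to let the interval increase to $\mathbb R$. From now on $u^0\ge0$ has compact support and vanishes on $(-\infty,y_0)$.

**Step 2. Truncation at a level $b\in[A,b_1]$.** Define

$$
L_b(z)=\max_{0\le a\le b}\{az-f(a)\}=(L\,\square\,N_{[0,b]})(z),
$$

and define $M_b$ in the same way. These functions are convex, nondecreasing and $b$-Lipschitz. Moreover $L_b(z)=0$ for $z\le f'(0)$, and $L_b(z)=bz-f(b)$ for $z\ge f'(b)$.

Set $U_b=V\,\square\,L_b$ and $W_b=V\,\square\,M_b$. By (2.5),

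$$
TV(U_b-W_b)\le\|u-w\|_1.\tag{4.12}
$$

The function $y\mapsto V(y)+L_b(x-y)$ is continuous, nonincreasing on $(-\infty,y_0]$, and constant for large $y$. Hence every $x$ has a smallest foot in $[y_0,\infty)$, which we write as $x-p(x)$. It is nondecreasing in $x$ by Lemma 2.1(a). Define $q$ in the same way for $W_b$.

Let $\alpha=\min\{f'(0),g'(0)\}$ and $x_0=y_0+\alpha$. Since $p(x),q(x)\le x-y_0$, we have $p(x_0),q(x_0)\le\alpha$.

**Step 3. We prove that**

$$
p(x_2)\ge f'(b)+\ell_1,\qquad q(x_2)\ge g'(b)+\ell_1.\tag{4.13}
$$

The two proofs are identical, so we consider $q$. Since $W$ is nondecreasing,

$$
W_b(x_2)=\min_{x\le x_2}\{W(x)+b(x_2-x)\}.
$$

Let $x_*$ be a minimizer. As $b\le A+\eta/2$, inequality (4.11) shows that every $x\in(x_1+\sigma/\eta,x_2]$ gives a larger value than $x_1$. Thus $x_2-x_*\ge\ell_1$, and $W(x)-bx$ has a local minimum at $x_*$.

Let $y$ be a foot of $x_*$ for $W=V\,\square\,M$. By Lemma 2.1(b), $x_*-y=g'(b)$. Consequently $x_2-y\ge g'(b)+\ell_1$, and

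$$
W_b(x_2)=V(y)+b(x_2-y)-g(b)=V(y)+M_b(x_2-y).
$$

So $y$ is a foot of $x_2$ for $W_b$. Also $y\ge y_0$. Otherwise $y_0$ would give a strictly smaller value, because $M_b$ is nondecreasing and has slope $b>0$ near $x_2-y$. Therefore $q(x_2)\ge x_2-y$, which proves (4.13). In particular $x_2>x_0$.

**Step 4. Conclusion.** Apply Lemma 4.1 to $L_b,M_b$ on $[x_0,x_2]$, with

$$
\beta_b=\min\{f'(b),g'(b)\}+\ell_1.
$$

By (4.9) and (4.12),

$$
\int_0^b|\Gamma(a)\cap(\alpha,\beta_b)|\,da\le\|u-w\|_1\qquad\text{for every }b\in[A,b_1].\tag{4.14}
$$

For $0\le a\le b$, the left endpoint of $\Gamma(a)$ belongs to $[\alpha,\beta_b-\ell_1]$. The integrand is therefore at least $\min\{|f'(a)-g'(a)|,\ell_1\}$. Taking $b=b_1$ and using (4.10), we find

$$
\int_A^{b_1}\min\{|f'-g'|,\ell_1\}\,da\le\sigma<(b_1-A)\ell_1.
$$

Hence there is $b\in[A,b_1]$ with $|f'(b)-g'(b)|<\ell_1$. For this $b$ we have $\Gamma(a)\subset[\alpha,\beta_b]$ for all $a\in[0,b]$. Then (4.14) gives $\int_0^b|f'-g'|\le\|u-w\|_1$, as required. ∎

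### 4.3 Profiles that change sign

**Proof (of Theorem 4.1(ii)).**

**Step 1. Reduction to uniformly convex fluxes.** Put $n(a)=\varepsilon a^2/2$, $\tilde f=f+n$ and $\tilde g=g+n$. Let $\tilde u=S^nu$ and $\tilde w=S^nw$. By Lemma 2.2, these are the solutions for $\tilde f$ and $\tilde g$ with datum $u^0$, and $\|\tilde u-\tilde w\|_1\le\|u-w\|_1$.

As $\varepsilon\to0$, $\tilde u\to u$ in $L^1$. We can thus fix $\varepsilon,\eta>0$, independently of $g$, such that

$$
\delta_1:=\min\Big\{\int(B-\eta-\tilde u)_+\,dx,\ \int(\tilde u-A-\eta)_+\,dx\Big\}>0.
$$

**Step 2. Choice of $\delta_0$.** There is $\delta_0\in(0,\delta_1]$ such that every $g$ as in the statement satisfies

$$
|f'(A)-g'(A)|\le\varepsilon\eta,\qquad|f'(B)-g'(B)|\le\varepsilon\eta.\tag{4.15}
$$

Otherwise there is a sequence $g_k\in\mathcal F$ that is bounded in $W^{2,\infty}(-R,R)$, violates (4.15), and satisfies $S^{g_k}u^0\to u$ in $L^1$. A subsequence converges in $C^1([-R,R])$ to the restriction of some $g\in\mathcal F$. By (2.3), $S^gu^0=u$. Theorem 3.1 gives $g'=f'$ on $I$, a contradiction.

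Set
$$\alpha=\min\{\tilde f'(B),\tilde g'(B)\},\qquad \beta=\max\{\tilde f'(A),\tilde g'(A)\}.$$
Since $\tilde f'',\tilde g''\ge\varepsilon$, it follows from (4.15) that

$$
\tilde f'(B-\eta),\ \tilde g'(B-\eta)\le\alpha,\qquad\tilde f'(A+\eta),\ \tilde g'(A+\eta)\ge\beta.\tag{4.16}
$$

**Step 3. Application of Lemma 4.1.** We show that the inequality $\|\tilde u-\tilde w\|_1<\delta_1$, together with (4.16), implies

$$
\int_B^A|\tilde f'-\tilde g'|\,da\le\|\tilde u-\tilde w\|_1.\tag{4.17}
$$

This will prove (4.3). The strict inequality persists under small $L^1$ perturbations of $u^0$, with $\delta_1$ recomputed from the perturbed solution. So we may assume that $u^0$ has compact support.

Now let $L=\tilde f^*$ and $M=\tilde g^*$, which are finite. Let $x-p(x)$ and $x-q(x)$ be the smallest feet, and let $D$ be the difference of the primitives of $\tilde u$ and $\tilde w$. By Lemma 2.1, the feet are nondecreasing, and $p=\tilde f'(\tilde u)$, $q=\tilde g'(\tilde w)$ almost everywhere.

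The set where both $\tilde u$ and $\tilde w$ are below $B-\eta$ has positive measure. Otherwise we would have $\|\tilde u-\tilde w\|_1\ge\delta_1$. By (4.16), this set contains a point $x_0$ with $p(x_0),q(x_0)\le\alpha$. In the same way there is $x_1$ with $p(x_1),q(x_1)\ge\beta$.

If $x_0<x_1$, apply Lemma 4.1 on $[x_0,x_1]$.

If $x_1<x_0$, choose $X$ so large that $(-X,X)$ contains both points and the supports of $\tilde u$ and $\tilde w$. At $x=X$ and at $x=-X$ we have

$$
p=\tilde f'(0),\qquad q=\tilde g'(0),\qquad D=0,
$$

the last equality by conservation of mass. We can therefore place a translate of $[-X,x_1]$ after $[x_0,X]$ and apply Lemma 4.1 to the concatenated functions. The two original intervals are disjoint.

In both cases $\int_\alpha^\beta|L'-M'|\le\|\tilde u-\tilde w\|_1$. Since $\Gamma(a)\subset[\alpha,\beta]$ for the fluxes $\tilde f,\tilde g$ and all $a\in[B,A]$, inequality (4.9) gives (4.17). ∎

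## 5 Noisy data and the discrete minimization problem

### 5.1 A direct reconstruction

For profiles of one sign, formula (3.2) has a version that tolerates noise. Let $\tilde V,\tilde U$ be any functions with

$$
\|\tilde V-V\|_\infty+\|\tilde U-U\|_\infty\le\delta.\tag{5.1}
$$

Define $\tilde K$ from $\tilde V,\tilde U$ by (3.1), and put

$$
\zeta(a)=\inf\{z:\ \tilde K(z)-\tilde K(z')>a(z-z')+2\delta\text{ for some }z'<z\},
$$

$$
\hat f(a)=\frac1T\sup_{z\le\zeta(a)}\{az-\tilde K(z)\}.
$$

**Theorem 5.1** *Let $u^0\in L^1\cap L^\infty$ and $f\in\mathcal F$, and assume $u=S_T^fu^0\ge0$ and (5.1). If $a>0$ and $\int_{x_1}^{x_2}(u-a)>4\delta$ for some $x_1<x_2$, then*

$$
|\hat f(a)-f(a)|\le\delta/T.
$$

**Remark 5.1** This error bound is optimal. Let $u^0\ge0$, and take $f,g\in\mathcal F$ with $T|f(a)-g(a)|=T\|f-g\|_\infty=2\delta$. By (2.3), the observation $\tilde U=(U+W)/2$ is compatible with both fluxes. Any method therefore has error at least $\delta/T$ for one of them.

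If $u^0$ and $u$ are known through their averages on cells of size $\Delta x$, then (5.1) holds with $\delta=O(\Delta x)$. The reconstruction is then first order accurate, and requires no solution of (1.1).

**Proof (of Theorem 5.1).** We have $\|\tilde K-K\|_\infty\le\delta$. Since $U$ is nondecreasing, so is $K$, and hence $K=0$ on $(-\infty,z_0]$. By (3.4), $G_a$ is nonincreasing on $(-\infty,f'(a)]$. It follows that $\zeta(a)\ge f'(a)$.

Let $x_a$ be as in Lemma 3.1 and put $s=x_2-x_a$. By (3.3),

$$
G_a\ge-f(a)\ \text{ on }(-\infty,f'(a)+s],\qquad G_a(f'(a)+s)>G_a(f'(a))+4\delta.
$$

The second inequality gives $\zeta(a)\le f'(a)+s$. Thus the minimum of $G_a$ on $(-\infty,\zeta(a)]$ equals $-f(a)$. Replacing $K$ by $\tilde K$ changes it by at most $\delta$. ∎

### 5.2 Convergence rate of discrete minimizers

Let $u^0\in BV(\mathbb R)$ be nonzero with compact support. Let $\mathcal U_{ad}\subset\mathcal F$ be bounded in $W^{2,\infty}(-R,R)$. Consider a consistent, conservative, monotone three-point scheme with $\Delta t/\Delta x$ fixed, whose numerical fluxes are Lipschitz uniformly over $\mathcal U_{ad}$. The initial values are the cell averages of $u^0$.

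Write $u_\Delta^g$ for the piecewise constant numerical solution at time $T$. Kuznetsov's estimate [14] states that

$$
\|u_\Delta^g-S_T^gu^0\|_1\le C\Delta x^{1/2},\qquad g\in\mathcal U_{ad},\tag{5.2}
$$

where $C$ depends only on $T$, $TV(u^0)$, $\Delta t/\Delta x$ and the Lipschitz bounds. With $\Pi$ denoting cell averaging, the discrete functional of [2] is

$$
J_\Delta(g)=\tfrac12\|u_\Delta^g-\Pi u^d\|_2^2.
$$

**Corollary 5.1** *In this setting, let $f\in\mathcal U_{ad}$ and $\|u^d-S_T^fu^0\|_2\le\sigma$. Let $[B,A]\subset(m_-,m_+)\cup\{0\}$. If $\Delta x+\sigma$ is small enough, every minimizer $f_\Delta$ of $J_\Delta$ on $\mathcal U_{ad}$ satisfies*

$$
\|f_\Delta'-f'\|_{L^1(B,A)}\le C(\Delta x^{1/4}+\sigma),
$$

*with $C$ independent of $\Delta x$ and $\sigma$.*

**Proof.** By minimality, (5.2) and the maximum principle,

$$
\|u_\Delta^{f_\Delta}-\Pi u^d\|_2\le\|u_\Delta^f-\Pi u^d\|_2\le\|u_\Delta^f-u^d\|_2\le C\Delta x^{1/4}+\sigma.
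$$

The numerical solutions are supported in a fixed bounded interval. Hence $\|u_\Delta^{f_\Delta}-u_\Delta^f\|_1\le C(\Delta x^{1/4}+\sigma)$. By (5.2), the same bound holds for $\|S_T^{f_\Delta}u^0-S_T^fu^0\|_1$. We conclude with Theorem 4.1. ∎

## 6 Fluxes with an inflection point

The preceding results apply equally to data with $u^0-c\in L^1$, for a constant $c$, after replacing $f(a)$ by $f(c+a)-f(c)$. In that setting the convex class cannot be enlarged by any flux with a strict inflection point.

**Theorem 6.1** *Let $f\in C^2(\mathbb R)$. Suppose that, near some point $a_*$, $f''$ is strictly positive on one side of $a_*$ and strictly negative on the other. Then there are $c\in\mathbb R$, $h\ne0$ and $T_0>0$ with the following property. For $u^0=c+h\chi_{(0,1)}$ and every $T\ge T_0$, there is a convex flux $g$ with Lipschitz derivative such that*

$$
S_T^gu^0=S_T^fu^0,
$$

*while $g'(a)\ne f'(a)$ at every $a\ne c$ in the nondegenerate interval spanned by this profile.*

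**Remark 6.1** The theorem applies to every polynomial that is neither convex nor concave. For $f(a)=3a^2-a^3$, the construction below gives $u^0=3\chi_{(0,1)}$, $T_0=4^{8/3}/9$ and

$$
g'(a)=f'(a)+\frac{1-(1-a)^{-2/3}}T,\qquad0\le a\le\tfrac34.
$$

The proof uses a rarefaction emitted tangentially by a discontinuity, a wave pattern familiar from batch sedimentation [1].

**Proof (of Theorem 6.1).** By reflection and translation we may assume that $f''$ is positive to the left of $a_*$. If $c<a_*$ is close to $a_*$, the tangent at $c$ meets the graph again in the concave part. After subtracting $c$ from the solution and making a Galilean change of variables, we have $c=0$ and

$$
f(0)=f'(0)=f(h)=0,\qquad f''>0\text{ on }[0,a_*),\qquad f''<0\text{ on }(a_*,h].
$$

Then $f>0$ on $(0,h)$ and $f'(h)<0$. The function $bf'(b)-f(b)$ has a unique zero $b_1$ in $(a_*,h)$, and it is positive on $(0,b_1)$.

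For $b\in[b_1,h]$, the equation

$$
f(b)-f(a)-f'(a)(b-a)=0\tag{6.1}
$$

has a unique solution $a\in[0,a_*)$. Indeed, its left hand side is nonnegative at $a=0$, negative at $a=a_*$, and has derivative $-f''(a)(b-a)<0$. At this solution $f'(b)<f'(a)$, and the graph of $f$ lies above its chord on $[a,b]$. Thus (6.1) defines a $C^1$ function $b:[0,a_1]\to[b_1,h]$, where $a_1<a_*$, with $b'<0$, $b(0)=h$ and $b(a_1)=b_1$.

**Step 1. The solution for $f$.** Initially there is a stationary shock from $0$ to $h$ at $x=0$. From $x=1$ there issues the fan $x=1+tf'(b)$, $b_1\le b\le h$, bounded on the right by a shock from $b_1$ to $0$ with speed $f'(b_1)$. The fan reaches $x=0$ at time $t_0=1/|f'(h)|$.

After that time the left discontinuity joins $a$ to $b(a)$ and has speed $f'(a)$. We parametrize it by $a\in[0,a_1]$. Its time $t(a)$ and position $x(a)$ are defined by

$$
t'(a)=\frac{f''(b(a))\,b'(a)}{f'(a)-f'(b(a))}\,t(a),\qquad t(0)=t_0,\qquad x(a)=1+t(a)f'(b(a)).
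$$

Then $t'>0$ and $x'=f'(a)t'$. On its left, the solution takes the value $a$ on the half-line

$$
x=X(t,a):=x(a)+(t-t(a))f'(a),\qquad t\ge t(a).
$$

Since $X(t,0)=0$ and

$$
\partial_aX(t,a)=(t-t(a))f''(a),\tag{6.2}
$$

these half-lines fill the region between $x=0$ and the discontinuity without crossing.

The function so constructed solves the equation in each region, and its discontinuities satisfy the Rankine–Hugoniot and Oleinik conditions. It is therefore the entropy solution up to the time $T_0=t(a_1)$, when the two discontinuities meet at $\bar x=x(a_1)$. At that time the profile is the inverse function of $X(T_0,\cdot)$ on $[0,\bar x]$, and it vanishes elsewhere.

**Step 2. A convex flux with the same profile.** Define $g_0\in\mathcal F$ by $T_0g_0'(a)=X(T_0,a)$ on $[0,a_1]$, continued affinely outside this interval. The function $M=(T_0g_0)^*$ is finite exactly on $[0,\bar x]$, where it is the primitive of $S^f_{T_0}u^0$. In particular $0\le M'\le a_1<h$ there, and $M(\bar x)=h$ by conservation of mass.

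Here $V(y)=h\min\{y_+,1\}$. For $x\le0$ we have $(V\,\square\,M)(x)=0$. For $x\ge0$ put $x'=\min\{x,\bar x\}$. For every $z\in[0,\bar x]$,

$$
V(x-z)+M(z)\ge\min\{h(x'-z)_++M(z),\ h\}\ge M(x').
$$

Equality is attained at $z=x$ if $x\le\bar x$. If $x>\bar x$, the choice $z=0$ gives a value at most $h=M(\bar x)$. Hence $(V\,\square\,M)(x)=M(x')$, that is, $S_{T_0}^{g_0}u^0=S_{T_0}^fu^0$.

**Step 3. Later times.** For $t\ge T_0$ the solution takes values in $[0,a_1]$. We may thus replace $f$ by a flux $f_0\in\mathcal F$ that agrees with it on this interval. By Lemma 2.2, $S_T^fu^0=S_T^gu^0$ with

$$
Tg=T_0g_0+(T-T_0)f_0\in\mathcal F.
$$

By (6.2),

$$
g'(0)=f'(0),\qquad g''(a)=\Big(1-\frac{t(a)}T\Big)f''(a)<f''(a)\quad\text{for }0<a<a_1.
$$

Hence $g'<f'$ on $(0,a_1]$. The profile has positive mass and takes values in $[0,a_1]$, which completes the proof. ∎

## 7 Conclusions

Within the class of convex fluxes with Lipschitz derivative, one final profile of a nonzero bounded integrable datum determines the flux on the interval spanned by that profile, whatever shocks have formed. On interior subintervals the dependence is locally Lipschitz with constant $1/T$, under the hypotheses of Theorem 4.1. For profiles of one sign, the flux can be computed directly from noisy data with an optimal error bound.

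If an inflection point is allowed, even an exact fit may give a wrong flux on the observed interval. This is relevant for least squares methods based on unconstrained polynomials.

We have not addressed the convergence of the alternating descent method of [2], nor the local minima of $J$. Remark 4.2 does, however, certify a convex output of that method, or of any other, for nonnegative data once its residual is small.

## 8 Appendix

We prove Theorem 3.1(i). Since $0\le K\le L$, we have $K(z_0)=0$. By reflection it suffices to show that, if $\int u^0\ge0$ and $s>0$, then $K(z_0+s)>0$.

Suppose instead that $K(z_0+s)=0$, that is, $U(x+z_0+s)\le V(x)$ for all $x$. Let $P$ be the operator $\Phi\mapsto\Phi\,\square\,L(\cdot+z_0)$. Our assumption reads $(PV)(x+s)\le V(x)$.

The operator $P$ preserves order and commutes with translations. Therefore $(P^kV)(x+ks)\le V(x)$ for all $k\ge1$. By (2.2),

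$$
V(x-ks)\ge\min_y\Big\{V(y)+\frac\kappa k(x-y)^2\Big\}\qquad\text{for all }x\in\mathbb R,\ k\ge1.\tag{8.1}
$$

Recall that $V(-\infty)=0\le V(+\infty)$. We distinguish two cases.

**Case 1: $\inf V<0$.** The set of minimizers of $V$ is nonempty and compact. Let $x-s$ be its largest element. By (8.1) with $k=1$, the point $x$ is also a minimizer. This is a contradiction.

**Case 2: $V\ge0$.** Choose $X$ such that $V\le\kappa s^2/4$ on $(-\infty,-X]$. By (8.1) with $k=1$, for every $x'\le-X$ there is

$$
y\in[x'+s/2,\ x'+3s/2]\qquad\text{with }V(y)\le V(x').
$$

Fix $x\le-X$. Starting from any $x'\le x$ and iterating this property, we reach a point of $[x,x+3s/2]$ where $V\le V(x')$. Letting $x'\to-\infty$ shows that $V$ has a zero in $[x,x+3s/2]$. Consequently

$$
\int_x^{x+3s/2}|u^0|\ge V(x)\qquad\text{for all }x\le-X.\tag{8.2}
$$

Since $u^0\ne0$, there are $\bar x\in\mathbb R$ and $\theta>0$ such that $V\ge\theta$ on $[\bar x-\theta,\bar x+\theta]$. By (8.1),

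$$
V(\bar x-ks)\ge\min\{\theta,\ \kappa\theta^2/k\}.
$$

Sum (8.2) over the points $x=\bar x-ks$ with $k$ large. Each point of the line belongs to at most two of the corresponding intervals. The divergence of the harmonic series then gives $\|u^0\|_1=\infty$, a contradiction. ∎
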